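# How Much Must a Preference-based Policy Randomize? Sharp Rates with Many Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Preference Treatment Effect (CPTE) of Parnas, Even, Josse and Shalit compares two treatments, and its optimal policy is deterministic. With more treatments the comparisons can cycle, and an optimal policy may have to randomize. We determine how much randomization is needed. For any totally ordered outcome and any number of treatments, there is a lottery over $k$ of them against which no treatment has conditional net benefit above $1/(k+1)$. No guarantee below $1/(2k)$ is possible. If the probabilities must be multiples of $1/k$, the sharp order is $(\log k)/k$. We then restore the dependence between potential outcomes that the CPTE removes. Under a Gaussian copula with common correlation $\rho\ge0$, the sharp order for $k$ treatments is $\min\{(1-\rho)^{-1/4}/k,\ k^{-1/2}\}$. Under a hidden modifier with $m$ levels, it is $\sqrt{\min(m,k)}/k$. Finally, we derive the minimax regret of learning CPTE policies with limited randomization from a trial.

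## 1 Introduction

Clinical and social decisions often involve more than two options, such as several drugs, doses or class sizes. When outcomes can be ranked but have no agreed numerical scale, Parnas et al. [1] compare treatments through the CPTE. This effect sets the outcome of a treated unit against that of an independent control unit with the same covariates. Their framework has two arms, and in their study based on the Tennessee STAR trial they merge two of the three arms for this reason.

Additional arms create a real difficulty. Suppose that, at some covariate value, three treatments give outcomes uniform on $\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$. Each beats the next, cyclically, with probability $5/9$, so every deterministic recommendation is beaten. The minimax theorem provides an unbeaten lottery, but that lottery may use every treatment. A guideline can list a few options for a patient, but hardly hundreds.

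This paper asks how close to unbeaten a policy can be when it uses only $k$ treatments at each covariate value. It also asks how the answer depends on the feature that makes the CPTE identifiable, namely that it compares independent copies.

**Related work.** The estimand and policies of [1], and the related ones of [2, 3, 4], concern two arms, as does the copula sensitivity analysis of [5]. Cycles in the Win Ratio are discussed in [6]. For $k=1$ our question is the classical problem of nontransitive dice: some die is beaten by no other with probability above $3/4$, and this is sharp [7, 8].

Unbeaten lotteries are known as maximal lotteries [9] or von Neumann winners [10]. With $K$ arms, sampling approximates them on $k$ arms with error $O(\sqrt{\log K/k})$ [11, 12]. The closest result is due to Charikar, Ramakrishnan and Wang [13], who obtain $O(k^{-1/2})$, free of $K$, for any distribution of rankings; see also [14]. It applies to every model below, and it is the best earlier rate we know for them. We improve it to the optimal order whenever an improvement is possible. We claim no priority for the endpoint $k^{-1/2}$ itself.

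Our proofs borrow several ideas from discrepancy theory: the iterated rounding of [15], the three permutations of [16], and partial coloring [17], as used for families of permutations in [18] and for reweighting in [19].

**Outline of the paper and contributions.** Section 2 extends the regret of [1] to many arms. Section 3 gives the sharp orders for the CPTE, with free probabilities (Theorem 1) and with block allocation (Theorem 2). Section 4 gives the sharp orders for dependent potential outcomes, uniformly in the strength of the dependence (Theorem 3). Section 5 treats policy learning (Theorem 4). The contribution is theoretical, and all proofs are in the appendices.

## 2 Setting

**Causal assumptions.** A unit has covariates $X$, a treatment $T\in[K]$ and potential outcomes $Y(1),\dots,Y(K)$ in a standard Borel space $\mathcal Y$. Let $\nu_a^x$ be the law of $Y(a)$ given $X=x$. These laws are identified under SUTVA, unconfoundedness and positivity.

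**Preference-based framework.** Outcomes are ranked by a Borel total preorder $\succeq$, for instance the usual order on $\mathbb R$ or the lexicographic order for hierarchical outcomes. Put
$$s(y,y')=\mathbf 1\{y\succ y'\}-\mathbf 1\{y\prec y'\}.$$
For both the PNS and the Win Ratio preference functions of [1], $s(y,y')=w(y|y')-w(y'|y)$. The conditional net benefit of arm $a$ over arm $b$ is
$$\delta_x(a,b)=\iint s\,d\nu_a^x\,d\nu_b^x .$$
We call this antisymmetric matrix a *CPTE matrix*. A *lottery* $p$ is a probability vector on the arms. We extend $\delta_x$ bilinearly to lotteries and write $\nu_p=\sum_ap_a\nu_a$, and likewise for distribution functions.

**Definition 1 (Loss and regret).** The loss of a lottery $p$ for an antisymmetric matrix $\delta$ is $L_\delta(p)=\max_a\delta(a,p)$. The regret of a lottery-valued policy $\pi$ is $\mathrm{Reg}(\pi)=\mathbb E[L_{\delta_X}(\pi(X))]$.

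Thus the regret is the largest net benefit that any other policy has over $\pi$. For $K=2$ it equals $V(\pi^\star)-V(\pi)$, where $V$ is the policy value of [1].

We have $L_\delta(p)\ge\delta(q,p)$ for every lottery $q$, and taking $q=p$ gives $L_\delta\geq0$. By the minimax theorem there is a *maximal lottery* $p^\star$, with $L_\delta(p^\star)=0$.

**Definition 2 (Limited randomization).** A lottery is *$k$-sparse* if it uses at most $k$ arms. It is a *$k$-block* lottery if its probabilities are multiples of $1/k$.

A $k$-block lottery is $k$-sparse, and it can be implemented with permuted blocks of size $k$. Both sets of lotteries are compact and the loss is continuous, so minimizers can be chosen measurably in $x$. We therefore fix $x$ and drop it until Section 5.

For a signed measure $\mu$, let $\|\mu\|$ be the supremum of $|\mu(S)|$ over the sets $S=\{\cdot\prec y\}$ and $S=\{\cdot\preceq y\}$. Since $s(y,y')=\mathbf 1\{y'\prec y\}+\mathbf 1\{y'\preceq y\}-1$, any probability laws $\nu,\mu,\mu'$ satisfy
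$$\Big|\iint s\,d\nu\,d(\mu-\mu')\Big|\le2\|\mu-\mu'\|.\tag{1}$$

## 3 Optimal Randomization for the CPTE

### 3.1 Sparse lotteries

**Theorem 1.** Let $k\ge1$.

1. Every CPTE matrix has a $k$-sparse lottery with $L_\delta(p)\le 1/(k+1)$.
2. For every $K\geq2$ there are $K$ arms, each taking at most two real values, such that every lottery satisfies
$$L_\delta(p)\ge\frac12\sum_ap_a^2-\frac2K .$$
In particular, every $k$-sparse lottery has loss at least $1/(2k)-2/K$.

The proof is in Appendix A. Counting ties as half wins, two treatments always suffice to hold every rival to a win probability of $2/3$. Nine suffice for $55\%$. For $k=1$ the two bounds meet as $K\to\infty$, at the classical $3/4$.

The lottery in part 1 is a fixed point. Its own quantiles cut the outcomes into $k+1$ grades, and it uses only arms that maximize the expected grade.

### 3.2 Block lotteries

The sampling argument of [13] produces block lotteries. These can also do much better than $k^{-1/2}$, but they cannot match sparse lotteries.

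**Theorem 2.** Let $k\ge1$.

1. Every CPTE matrix with $K$ arms has a $k$-block lottery with
$$L_\delta(p)\le\frac{4\log_2\min(k+1,K)}{k}.$$
2. If $j\geq1$ and $3^j\le k/6$, there are $3^j+2$ arms, each taking at most three real values, such that every $k$-block lottery has $L_\delta(p)\ge j/(62k)$.

The proof is in Appendix B. Duplicating arms does not change the optimal loss. Hence, for $k\ge18$ and $K\ge5$, the worst-case loss has exact order $\log\min(k,K)/k$. The lottery in part 1 is computed by one linear program followed by Gaussian elimination and rounding.

## 4 Dependent Potential Outcomes

The CPTE is a proxy for the within-unit comparison
$$\delta^{\mathrm{ITE}}(a,b)=\mathbb E[s(Y(a),Y(b))\mid X=x],$$
which depends on the joint law of the potential outcomes. We consider two classes of such matrices, each with an arbitrary finite number of arms.

**Hidden modifiers.** In $\mathcal H_m$, the potential outcomes are independent given a latent variable with at most $m$ values. This models a structural effect modifier that is missing from $X$. The same matrices arise as average CPTE matrices when a leaf of a policy tree pools $m$ covariate strata.

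**Gaussian copula.** In $\mathcal G_\rho$, for $\rho\in[0,1]$,
$$Y(a)=Q_a(Z_a),\qquad Z_a=\sqrt\rho\,W+\sqrt{1-\rho}\;\xi_a .$$
Here $W,\xi_1,\dots,\xi_K$ are independent standard normal variables and each $Q_a:\mathbb R\to\mathbb R$ is nondecreasing. The marginals are arbitrary, and together with $\rho$ they determine the matrix. This is a many-arm counterpart of the positively correlated outcomes simulated in [1].

For a class $\mathcal C$ of matrices, let
$$\varepsilon_k(\mathcal C)=\sup_{\delta\in\mathcal C}\ \min_{p\ k\text{-sparse}}L_\delta(p).$$

**Theorem 3.** For all $k,m\ge1$ and $\rho\in[0,1]$, up to absolute constants,
$$\varepsilon_k(\mathcal H_m)\asymp\frac{\sqrt{\min(m,k)}}{k},\qquad
\varepsilon_k(\mathcal G_\rho)\asymp\min\Big\{\frac{1}{(1-\rho)^{1/4}\,k},\ \frac1{\sqrt k}\Big\}.$$

The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

For every fixed $\rho<1$, a loss of $\varepsilon$ is therefore achievable with $O(1/\varepsilon)$ treatments, as for the CPTE. At $\rho=1$, where ranks are preserved across arms, the worst case requires order $1/\varepsilon^2$ treatments. The two regimes meet at $1-\rho\asymp k^{-2}$. The theorem concerns the amount of randomization only: the best lottery itself may change with $\rho$.

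## 5 Policy Learning

Let $\mathcal P$ be the class of trials with real outcomes and $X\in[0,1]^d$ in which $T$ is uniform on $[K]$ and independent of the covariates and potential outcomes. Assume also that, for some fixed $\beta\in(0,1]$,
$$\|\nu_a^x-\nu_a^{x'}\|\le|x-x'|_\infty^\beta\qquad\text{for all }a,x,x'.$$
A learner maps $n$ i.i.d. observations $(X_i,T_i,Y_i)$ to a policy $\hat\pi$.

**Theorem 4.** Let $K\ge8k$ and $n\ge K\log K$, and put $r_n=(K\log K/n)^{\beta/(2\beta+d)}$. Up to constants depending only on $d$ and $\beta$,
$$\inf_{\hat\pi\ k\text{-sparse}}\sup_{\mathcal P}\mathbb E\,\mathrm{Reg}(\hat\pi)\asymp\frac1k+r_n,\qquad
\inf_{\hat\pi\ k\text{-block}}\sup_{\mathcal P}\mathbb E\,\mathrm{Reg}(\hat\pi)\asymp\frac{\log(2k)}k+r_n .$$

The proof is in Appendix E. The rates are attained by estimating the conditional laws and applying Theorem 1 or Theorem 2 to the estimates. Listing more than about $1/r_n$ treatments per patient does not improve the rate.

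## 6 Conclusion

With many treatments, a preference-based policy may have to randomize, but a short list of treatments is enough however many are available. Comparing independent copies, as the CPTE does, shortens the required list from order $1/\varepsilon^2$ to order $1/\varepsilon$. The gain survives any fixed common correlation $\rho\in[0,1)$.

Three questions remain. For $k\ge2$, Theorem 1 determines the best constant only within a factor of two. We have not determined the rate for block lotteries uniformly in $m$ or $\rho$. Comparisons with thresholds of clinical relevance are not total preorders, and our results do not cover them.

## A Proof of Theorem 1

Throughout the appendices, $c$ and $C$ denote positive absolute constants.

### A.1 Reduction to ranks

**Lemma 1.** For any laws $\nu_1,\dots,\nu_K$ on $\mathcal Y$, there are continuous distribution functions $F_a$ on $[0,1]$ with $\sum_aF_a(t)=Kt$ such that
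$$\iint s\,d\nu_a\,d\nu_b=2\int F_b\,dF_a-1,\qquad\Big\|\sum_ae_a\nu_a\Big\|\le\sup_t\Big|\sum_ae_aF_a(t)\Big|\quad(e\in\mathbb R^K).$$

*Proof.* Let $\bar\nu$ be the average of the laws. Draw $Y\sim\bar\nu$ and an independent uniform variable $V$, and order pairs $(Y,V)$ lexicographically. Independent pairs tie with probability zero. The probability that an independent pair lies below $(Y,V)$ is
$$R=\bar\nu\{\cdot\prec Y\}+V\,\bar\nu\{\cdot\sim Y\}.$$
By exchangeability, $\mathbb ER^i=1/(i+1)$ for every $i$, so $R$ is uniform. As $R$ is monotone, two independent pairs are almost surely ordered as their ranks are.

Let $F_a$ be the distribution function of $R$ when $Y\sim\nu_a$. Since $\nu_a\le K\bar\nu$, it is continuous, and ranks still preserve the order almost surely. Breaking ties symmetrically does not change the mean of $s$, which gives the identity.

Finally, if $S$ is one of the sets defining the norm and $t=\bar\nu(S)$, then $\{R<t\}\subset\{Y\in S\}\subset\{R\le t\}$. Hence $\nu_a(S)=F_a(t)$ for all $a$. ∎

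The last inclusions also transfer the Dvoretzky–Kiefer–Wolfowitz inequality [20] to $\mathcal Y$. The empirical law $\hat\nu$ of $N$ independent draws from $\nu$ satisfies
$$\mathbb P(\|\hat\nu-\nu\|>t)\le2e^{-2Nt^2}.\tag{2}$$

### A.2 Upper bound

Take the $F_a$ from Lemma 1. To a lottery $p$ and a point $t\in[0,1]^k$, associate the set
$$\Big(\operatorname*{argmin}_{q}\sum_{i=1}^kF_q(t_i)\Big)\times\Big\{t'\in[0,1]^k:F_p(t'_i)=\frac{i}{k+1}\text{ for all }i\Big\},$$
where $q$ ranges over lotteries. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $(p,t)$. At this point $t_1<\dots<t_k$, and every arm satisfies
$$\sum_iF_a(t_i)\ge\sum_iF_p(t_i)=\frac k2,$$
with equality on the support of $p$.

The vectors $(F_a(t_i))_{i\le k}$ of the arms in the support thus lie in an affine space of dimension $k-1$. By Carathéodory's theorem, some $k$-sparse lottery $p'$ also has $F_{p'}(t_i)=i/(k+1)$ for all $i$.

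Let $R'\sim F_{p'}$ and $R_a\sim F_a$ be independent, and set $t_{k+1}=1$. Then
$$\mathbb P(R'>R_a)\ge\sum_{i=1}^k\mathbb P(t_i<R'\le t_{i+1})\,F_a(t_i)\ge\frac{k}{2(k+1)}.$$
Therefore $\delta(a,p')=1-2\,\mathbb P(R'>R_a)\le1/(k+1)$ for every $a$. ∎

### A.3 Lower bound

We use two-point dice of the kind that settle the case $k=1$ [7, 8]. For $a\in\{0,\dots,K-1\}$, put $u_a=a/K$. Arm $a$ takes the value $u_a$ with probability $u_a$, and the value $1+u_a$ otherwise. The same formula with $a=K$ gives the law of arm $0$, so "arm $K$" is also available.

For $b<a\le K$ we have
$$\delta(a,b)=1-2u_a(1-u_b),$$
except that $\delta(K,0)=0$ exceeds the formula. We claim that, for $0\le a,b<K$,
$$\delta(a+1,b)\ge\delta(a,b)+\tfrac12\mathbf 1\{a=b\}-\tfrac2K.$$

- If $b<a$ or $b>a+1$, replacing $a$ by $a+1$ changes the formula by at most $2/K$.
- If $b=a$, then $\delta(a+1,a)\ge1-2u_a(1-u_a)-2/K\ge1/2-2/K$.
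- If $b=a+1$, the left side is $0$, and $\delta(a,a+1)\le2/K$ by the previous case.

Multiply by $p_ap_b$ and sum. The left side is at most $L_\delta(p)$, and $\delta(p,p)=0$. For a $k$-sparse lottery, $\sum_ap_a^2\ge1/k$. ∎

## B Proof of Theorem 2

### B.1 Upper bound

We use the grouping and rounding scheme of [15]. Write $kp^\star=N+z$, where $N$ is the vector of integer parts. The mass $M=\sum_az_a$ is an integer, and $M+1\le\min(k+1,K)$.

While $M\ge1$, put $r=\lceil M/2\rceil$ and choose $t_1\le\dots\le t_r=1$ with $F_z(t_i)=\min(2i,M)$. By Carathéodory's theorem for cones, there is $z'\ge0$ with at most $r$ nonzero entries and $F_{z'}(t_i)=F_z(t_i)$ for all $i$. It has mass $M$, and monotonicity gives $\sup_t|F_{z'}(t)-F_z(t)|\le2$.

Add the integer parts of $z'$ to $N$, and let $z$ be the vector of its fractional parts. The new mass $M'$ is an integer smaller than $r$, so $M'+1\le(M+1)/2$.

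After at most $\log_2\min(k+1,K)$ rounds, $z=0$ and $p=N/k$ is a $k$-block lottery. It satisfies
$$\sup_t|F_p(t)-F_{p^\star}(t)|\le\frac{2\log_2\min(k+1,K)}{k}.$$
Lemma 1 and (1) conclude the proof. ∎

### B.2 Three rankings

For a word $g\in\mathbb Z_3^j$ and $v\in\{0,1,2\}$, define
$$r_v(g)=\sum_{i=1}^j3^{-i}\,\big((g_i+v)\bmod3\big)\in[0,1).$$
These are the three rankings of [16]. Let $\kappa(g,g)=0$. If $g$ and $g'$ first differ at position $i$, let $\kappa(g,g')=1$ when $g_i=g'_i+1$ in $\mathbb Z_3$, and $\kappa(g,g')=-1$ otherwise. Then
$$\sum_v\operatorname{sign}\big(r_v(g)-r_v(g')\big)=\kappa(g,g').\tag{3}$$

The theorem of [16] concerns two-colorings, and it lets a prefix be chosen separately in each ranking. Here a single rival must serve in all three rankings, against arbitrary multiplicities. We need the following estimate.

**Lemma 2.** Let $(N_g)_{g\in\mathbb Z_3^j}$ be integers with sum $N$, and let $h\in\mathbb Z+\frac12$. Then
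$$f:=\max_g\sum_{g'}N_{g'}\,\kappa(g,g')\ \ge\ \frac{j-|N-3^jh|}{2}.$$

*Proof.* We use induction on $j$. The case $j=0$ is trivial.

For $e\in\mathbb Z_3$, let $D_e$ be the total of the $N_g$ with $g_1=e$, minus $3^{j-1}h$. Each $D_e$ lies in $\mathbb Z+\frac12$, and $D=\sum_eD_e=N-3^jh$. A word starting with $e$ collects $\gamma_e=D_{e-1}-D_{e+1}$ from the words with another first digit. The $\gamma_e$ are integers with sum zero.

Choose $e$ maximizing $\gamma_e$, and call the maximum $\gamma$. By induction, $f\ge\gamma+(j-1-|D_e|)/2$. It remains to show that
$$2\gamma+|D|-|D_e|\ge1.$$
If $\gamma=0$, the three $D$'s are equal, and $|D|-|D_e|=2|D_e|\ge1$. If $\gamma\ge1$, then $\gamma_{e\pm1}\in[-2\gamma,\gamma]$ and $3D_e-D=\gamma_{e+1}-\gamma_{e-1}$. Hence $|D_e|\le|D|/3+\gamma$, and the inequality holds again. ∎

### B.3 Lower bound

Arm $g\in\mathbb Z_3^j$ is uniform on the three values $2+(v+r_v(g))/3$, which lie in $[2,3)$. Comparisons with different $v$ cancel, so (3) gives $\delta(g,g')=\kappa(g,g')/9$.

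We add two arms that control the total count. For a parameter $b\in(1/2,1/\sqrt2)$:

- arm $A$ equals $4$ with probability $b$, and $0$ otherwise;
- arm $B$ equals $1$ with probability $b$, and $5$ otherwise.

Then $\delta(A,g)=\delta(g,B)=u:=2b-1$ and $\delta(B,A)=u':=1-2b^2$. Moreover $2u+u'\ge1/2$.

The ratio $u'/u$ takes every positive value. As it runs over $[1,2]$, the number $\theta=u'/(2u+u')$ runs over $[1/3,1/2]$. Since $k/6\ge3^j$, we can choose $b$ so that $u'/u\in[1,2]$ and $\theta k=3^jh$ for some $h\in\mathbb Z+\frac12$.

Consider a $k$-block lottery with counts $N_A$, $N_B$ and $(N_g)$. Put $N=\sum_gN_g$ and $\Lambda=kL_\delta(p)\ge0$. The rivals $A$, $B$ and the best word give
$$\alpha_A:=uN-u'N_B\le\Lambda,\qquad\alpha_B:=u'N_A-uN\le\Lambda,\qquad\alpha_0+f/9\le\Lambda,$$
where $\alpha_0=u(N_B-N_A)$. Also $f\ge0$, because $\sum_g\kappa(g,g')=0$. Direct computation gives
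$$\alpha_A+\alpha_B=-\frac{u'}{u}\,\alpha_0,\qquad\alpha_A-\alpha_B=(2u+u')(N-\theta k).$$

The first identity gives $\alpha_0\ge-2\Lambda$, so $f\le27\Lambda$. It also gives $\alpha_A+\alpha_B\ge-2\Lambda$, so $|\alpha_A-\alpha_B|\le4\Lambda$. The second identity then gives $|N-3^jh|\le8\Lambda$. By Lemma 2, $j-8\Lambda\le54\Lambda$, that is, $\Lambda\ge j/62$. ∎

## C Proof of Theorem 3: Upper Bounds

### C.1 The bound $O(k^{-1/2})$

This is the argument of [13]. Let $\hat p$ be the empirical law of $k$ arms drawn independently from $p^\star$. For each fixed vector of potential outcomes, the outcomes of the drawn arms are i.i.d. Apply (1) and (2), and average over the vector. This gives
$$\mathbb EL_\delta(\hat p)\le2\int_0^\infty2e^{-2kt^2}dt=\sqrt{2\pi/k}$$
for any joint law.

### C.2 Simultaneous sparsification

We use the theorem of Lovett and Meka [17] in the following form. *If $v_l\in\mathbb R^r$ and $c_l\ge0$ satisfy $\sum_le^{-c_l^2/16}\le r/16$, then there is $\chi\in[-1,1]^r$, with at least $r/2$ coordinates equal to $\pm1$, such that $|\langle\chi,v_l\rangle|\le c_l\|v_l\|_2$ for all $l$.* The published statement has finitely many vectors and coordinates arbitrarily close to $\pm1$. The form above, for countably many vectors, follows by compactness.

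**Lemma 3.** For each $z$ in a countable set, let $\omega_z>0$ and let $\nu_1^z,\dots,\nu_K^z$ be laws on $\mathcal Y$. Suppose that $S=\sum_z\omega_z^{2/3}<\infty$. For every lottery $p$ and every $k\ge1$, some $k$-sparse lottery $p'$ satisfies
$$\sum_z\omega_z\|\nu^z_{p'}-\nu^z_p\|\le\frac{CS^{3/2}}{k}.$$

*Proof.* Since $\sum_z\omega_z\le S^{3/2}$, we may assume $k\ge64$. Suppose that the current lottery $p$ uses $M>k$ arms. Let $A$ consist of the $r=\lceil M/2\rceil$ lightest of them. Then $q_a:=Mp_a/2\le1$ on $A$.

For each $z$, apply Lemma 1 to $(\nu_a^z)_{a\in A}$ and put $v^z(t)=(q_aF^z_a(t))_{a\in A}$. Then
$$\|v^z(t)-v^z(t')\|_2^2\le\|v^z(t)-v^z(t')\|_1\le r|t-t'|.$$
Set $\lambda_z=\sqrt{128S}\,\omega_z^{-1/3}$, so that $\sum_z\lambda_z^{-2}=1/128$. For $i\ge0$, put $u_{z,i}=2^i\lambda_z^2/r$.

As vectors, take the increments of $v^z$ over all dyadic intervals. There are $2^i=ru_{z,i}/\lambda_z^2$ intervals of length $2^{-i}$, and their increments have norm at most $\lambda_z/\sqrt{u_{z,i}}$. Give them the threshold $0$ if $u_{z,i}\le1$, and $4\sqrt{2\log u_{z,i}}$ otherwise. Their total contribution to the Lovett–Meka sum is
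$$\sum_z\frac r{\lambda_z^2}\sum_{i\ge0}\min\big(u_{z,i},u_{z,i}^{-1}\big)\le\sum_z\frac{4r}{\lambda_z^2}=\frac r{32}.$$
Add the vector $q$ with threshold $0$, which contributes $1\le r/32$.

The theorem provides $\chi$ with $\langle\chi,q\rangle=0$. For dyadic $t$, the interval $[0,t]$ splits into dyadic intervals of distinct lengths. By continuity,
$$\sup_t|\langle\chi,v^z(t)\rangle|\le4\lambda_z\sum_{i:\,u_{z,i}>1}\sqrt{\frac{2\log u_{z,i}}{u_{z,i}}}\le C\lambda_z.$$
Replacing $\chi$ by $-\chi$ if necessary, at least $M/8$ coordinates equal $-1$.

Replace $p_a$ by $p_a(1+\chi_a)$ for $a\in A$. The result is a lottery on at most $7M/8$ arms. The weighted error of this step is at most
$$\frac{2C}{M}\sum_z\omega_z\lambda_z=O\Big(\frac{S^{3/2}}{M}\Big).$$
Repeat until at most $k$ arms remain. The successive values of $1/M$ sum to at most $8/k$. ∎

### C.3 Application to the two models

Suppose that the potential outcomes are independent given $W$, with laws $\nu_a^W$. Then $\delta(a,b)=\mathbb E\iint s\,d\nu_a^Wd\nu_b^W$, both sides being zero when $a=b$. By (1),
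$$L_\delta(p')\le2\,\mathbb E\|\nu^W_{p'}-\nu^W_{p^\star}\|.\tag{4}$$

For $\mathcal H_m$, let $\omega$ be the law of $W$. Then $S\le m^{1/3}$, and Lemma 3 gives the bound $C\sqrt m/k$.

For $\mathcal G_\rho$ with $\rho<1$, put $\sigma=\sqrt{1-\rho}$. Write $\sqrt\rho\,W/\sigma=I+h$, with $I\in\mathbb Z$ and $|h|\le1/2$. Let $\varphi$ be the standard normal density. Given $W$, the variable $Z_a/\sigma-I$ has density
$$\varphi(y-h)=\sum_{l\ge0}h^l\,\frac{\mathrm{He}_l(y)\varphi(y)}{l!},$$
where the $\mathrm{He}_l$ are the Hermite polynomials.

Since $\int|\mathrm{He}_l|\varphi\le\sqrt{l!}$, the series converges in $L^1$. For the same reason, we can write $\mathrm{He}_l\varphi/l!=c_l^+f_l^+-c_l^-f_l^-$, with probability densities $f_l^\pm$ and $0\le c_l^\pm\le1$. Let $\nu_a^{i,l,\pm}$ be the law of $Q_a(\sigma(i+V))$ for $V\sim f_l^\pm$. Then
$$\mathbb E\|\nu^W_{p'}-\nu^W_{p^\star}\|\le\sum_{i,l,\pm}2^{-l}\,\mathbb P(I=i)\,\|\nu_{p'}^{i,l,\pm}-\nu_{p^\star}^{i,l,\pm}\|.$$

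Apply Lemma 3 with these weights, omitting those that vanish. By Hölder's inequality,
$$\Big(\sum_i\mathbb P(I=i)^{2/3}\Big)^{3/2}\le\mathbb E[1+\sigma|I|]\,\Big(\sum_i(1+\sigma|i|)^{-2}\Big)^{1/2}\le\frac52\sqrt{\frac3\sigma}.$$
Hence $S^{3/2}\le C\sigma^{-1/2}$, and (4) gives the bound $C(1-\rho)^{-1/4}/k$. ∎

## D Proof of Theorem 3: Lower Bounds

An *election* with $m$ voters gives each arm one real score per voter. Its matrix $\delta(a,b)$ is the average over voters of the sign of the score difference. It belongs to $\mathcal H_m$, with the voter as the latent variable.

### D.1 A hard election for a given support size

**Lemma 4.** There is an absolute integer $C_0$ such that, for every $\ell\ge1$, some election with $C_0\ell$ voters has loss at least $1/(80\sqrt\ell)$ at every $\ell$-sparse lottery.

*Proof.* Put $r=48^2\ell$. For a large enough absolute integer $C_1$ and $N=C_1r$, there is a matrix $H\in\{\pm1\}^{N\times r}$ with
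$$\tfrac14\|e\|_2\le\tfrac1N\|He\|_1\le3\|e\|_2\qquad(e\in\mathbb R^r).\tag{5}$$

This is the standard embedding of $\ell_2$ in $\ell_1$, and we recall the argument. Take independent random signs. For a unit vector $e$, the variables $|(He)_z|$ are independent and uniformly sub-Gaussian, with mean in $[3^{-1/2},1]$. Their average lies in $[1/2,2]$ with probability at least $1-2e^{-cN}$. A union bound gives this on a $1/10$-net of the sphere with at most $21^r$ points. The average is then at most $2/0.9<5/2$ on the whole sphere, and therefore at least $1/2-1/4$ there.

The arms are the indices $i\in[r]$ and the vectors $\eta\in\{\pm1\}^N$. There are $5N$ voters.

- Voter $(z,\tau,\upsilon)\in[N]\times\{\pm1\}^2$ gives index $i$ the score $-\tau H_{zi}$. It gives $\eta$ the score $0$ if $\tau=\eta_z$, and $2\upsilon$ otherwise.
- Of the remaining $N$ voters, $h$ give score $1$ to all indices and $0$ to all vectors. The others give every arm score $0$.

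Put $\zeta=1/(16\sqrt\ell)$. Choose the integer $h\le N$ so that $\lambda=h/(2N)\in[2\zeta,3\zeta]$. This is possible because $2N\zeta\ge1$.

Summing over $\tau$ shows that $\delta(i,i')=0$, and summing over $\upsilon$ shows that $\delta(\eta,\eta')=0$. The remaining entries are
$$\delta(\eta,i)=\frac25\Big(\frac1N\sum_z\eta_zH_{zi}-\lambda\Big).$$

Let $p$ be $\ell$-sparse. Let $e$ be its restriction to the indices, with mass $\alpha$, so that $\|e\|_2\ge\alpha/\sqrt\ell$. By (5), a vector $\eta$ matching the signs of $He$ has net benefit at least
$$\tfrac25\alpha(4\zeta-\lambda)\ge\tfrac25\alpha\zeta.$$
Also by (5), since $3/\sqrt r=\zeta$, the uniform lottery on the indices has net benefit at least
$$\tfrac25(1-\alpha)(\lambda-\zeta)\ge\tfrac25(1-\alpha)\zeta.$$
One of the two is at least $\zeta/5$. ∎

### D.2 Larger supports without more voters

**Lemma 5.** For $1\le\ell\le k$, some election with $3C_0\ell$ voters has loss at least $c\sqrt\ell/k$ at every $k$-sparse lottery.

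*Proof.* Choose $j$ with $G=3^j\in[8k/\ell,\,24k/\ell)$. Call the election of Lemma 4 the inner election, with matrix $\delta_{\mathrm{in}}$.

The new arms are the pairs $(g,a)$, with $g\in\mathbb Z_3^j$ and $a$ an inner arm. Voter $(v,z)$ ranks them first by $r_v(g)$, and then as the inner voter $z$ ranks $a$. By (3), the net benefit is $\kappa(g,g')/3$ between different words, and it is $\delta_{\mathrm{in}}$ within a word.

Fix a $k$-sparse lottery with loss $L$, and let $P$ be its law on words. Let $q_i$ be the probability that two independent words from $P$ share their first $i$ digits, so $q_0=1$ and $q_j=\sum_gP_g^2$.

*Step 1: a good lottery spreads over the words.* Consider the following rival. It draws a word from $P$, adds $1$ to digit $i$, and redraws all later digits uniformly. It then uses an inner maximal lottery. Split its net benefit by the first position at which the two words differ.

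- Positions before $i$ contribute zero, by antisymmetry.
- Positions after $i$ contribute zero, because the rival's digit is uniform.
- Equal words contribute a nonnegative amount.
- Position $i$ contributes $\frac13\big(q_i-\frac12(q_{i-1}-q_i)\big)$. Given a common prefix, the rival gains $1/3$ when the two original digits agree. It loses $1/3$ for one of the two equally likely nonzero differences.

Hence $q_i\le q_{i-1}/3+2L$, and so $q_j\le1/G+3L$. If $q_j\ge2/G$, then $L\ge1/(3G)$, which proves the lemma in this case.

*Step 2: a spread lottery has few arms in most words.* Suppose that $q_j<2/G$. At most $k/\ell\le G/8$ words carry more than $\ell$ arms of the lottery. By Cauchy–Schwarz, their total probability is at most $1/2$. The other words therefore satisfy $\sum P_g^2\ge1/(4G)$.

Let the rival draw $g$ from $P$ and use the best inner reply to the lottery's conditional law on $g$. Comparisons between different words cancel by antisymmetry, and each word contributes a nonnegative amount. By Lemma 4,
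$$L\ge\frac1{4G}\cdot\frac1{80\sqrt\ell}\ge\frac{c\sqrt\ell}{k}.\qquad∎$$

### D.3 Application to the two models

For $\mathcal H_m$ with $m\ge3C_0$, apply Lemma 5 with $\ell=\min(k,\lfloor m/(3C_0)\rfloor)$. For smaller $m$, Theorem 1 suffices, because CPTE matrices belong to $\mathcal H_1$.

For $\mathcal G_\rho$, put $\sigma=\sqrt{1-\rho}$ and $\ell=\min(k,\lfloor1/\sigma\rfloor)$, with $\ell=k$ if $\sigma=0$. Take the election of Lemma 5, which has $m=3C_0\ell$ voters. Note that $m\sigma\le3C_0$.

Divide $[0,1]$ into $m$ equal intervals. We claim that, for each such interval $J$ and for $a\ne b$,
$$\mathbb P(Z_a\in J,\ Z_b\in J)\ge c_1/m,$$
with $c_1>0$ absolute. This is clear if $\sigma=0$.

Otherwise, given $Z_a=z\in J$, the variable $Z_b$ is normal with mean $\rho z$ and standard deviation in $[\sigma,\sqrt2\sigma]$, and $|z-\rho z|\le\sigma$. Its density is at least $c/\sigma$ within distance $\sigma/2$ of $z$. This region contains a part of $J$ of length $\min(1/m,\sigma)/2$. Since $m\sigma\le3C_0$ and $\mathbb P(Z_a\in J)\ge\varphi(1)/m$, the claim follows.

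Shrink the intervals to disjoint open intervals $J_1,\dots,J_m$ for which the probability equals $c_1/m$ exactly. Let $Q_a(z)=z$ outside their union. On $J_v$, let $Q_a$ be a constant in $J_v$, with these constants ordered as voter $v$ orders the arms. Each $Q_a$ is nondecreasing.

Unless $Z_a$ and $Z_b$ lie in a common interval, the comparison equals $\operatorname{sign}(Z_a-Z_b)$. This event contributes zero by exchangeability. Hence $\delta^{\mathrm{ITE}}$ is $c_1$ times the matrix of the election, and
$$\varepsilon_k(\mathcal G_\rho)\ge\frac{c\sqrt{\min(k,1/\sigma)}}{k}.\qquad∎$$

## E Proof of Theorem 4

**Upper bounds.** Divide $[0,1]^d$ into $J^d$ equal cubes. In each cube, let $\hat\nu_a$ be the empirical law of the outcomes of arm $a$, or an arbitrary law if there are none. Apply Theorem 1 or Theorem 2 to these laws. Using (1) twice, the true loss at $x$ exceeds the estimated loss by at most $4\max_a\|\hat\nu_a-\nu_a^x\|$.

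In a cube of probability $\omega>0$, the outcomes of arm $a$ are drawn from the average $\bar\nu_a$ of $\nu_a^x$ over the cube. This average is within $J^{-\beta}$ of each $\nu_a^x$ in the cube. The number of these outcomes is binomial with parameters $n$ and $\omega/K$. Averaging (2) over this number gives, for $t\le1$,
$$\mathbb P(\|\hat\nu_a-\bar\nu_a\|>t)\le2\exp\Big(-\frac{n\omega t^2}{2K}\Big).$$

A union bound yields $\mathbb E\max_a\|\hat\nu_a-\bar\nu_a\|\le C\sqrt{K\log K/(n\omega)}$. Summing over cubes with Cauchy–Schwarz, the excess regret is at most
$$C\Big(J^{-\beta}+\sqrt{J^dK\log K/n}\Big).$$
Choosing $J=\lceil(n/(K\log K))^{1/(2\beta+d)}\rceil$ makes this $O(r_n)$.

**Lower bounds.** First take outcomes independent of $X$. Since $K\ge8k$, Theorem 1 forces regret at least $1/(4k)$ for both kinds of policy. For block policies with $k\ge18$, Theorem 2, with duplicated arms, forces regret at least $c\log(2k)/k$.

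It remains to obtain $r_n$, by a standard Fano argument that applies to every learner. Take $X$ uniform and binary outcomes, so that $\delta_x(a,b)$ is a difference of success probabilities. Put
$$J=\big\lceil(2n/(K\log K))^{1/(2\beta+d)}\big\rceil,\qquad\Delta=J^{-\beta}/4.$$

In each cube $B$, choose an arm $\theta_B$ uniformly and independently. Give it the success probability
$$\tfrac12+\Delta\min\{1,\ 4J\operatorname{dist}_\infty(x,\partial B)\},$$
and give every other arm probability $\frac12$. These trials belong to $\mathcal P$.

Given the choices in the other cubes, the mutual information between $\theta_B$ and the data is at most the average divergence from the trial with no bump in $B$. This is at most $4n\Delta^2/(KJ^d)\le(\log K)/8$. As $K\ge8$, Fano's inequality shows that any guess of $\theta_B$ is wrong with probability at least $1/2$.

This applies to an arm drawn from $\hat\pi(x)$, for any $x\in B$. On a fraction $2^{-d}$ of the cube, a wrong arm costs $\Delta$. The average regret is therefore at least $2^{-d-1}\Delta$, which has order $r_n$. The larger of two lower bounds is at least half their sum, which completes the proof. ∎
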